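# Mode-Independent Tasks upon Uniform Multiprocessor Platforms: Impossible Transitions and the Speed–Delay Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mode changes during which some sporadic tasks keep running. We exhibit two modes of constrained-deadline tasks, each schedulable by an online dynamic-priority scheduler upon four identical processors, between which no transition is safe, however long the new mode is delayed.

Any extra speed removes the obstruction. Assume that releases occur at clock ticks and that preemptions and migrations are free. If every mode is schedulable online upon a uniform platform, then speed $1+D/(L+D)$ suffices for transitions with delay $L$, where $D$ is the largest relative deadline. In the worst case, this extra speed is optimal up to a constant factor for constrained deadlines, and exactly optimal for arbitrary deadlines. If deadlines are constrained and one fixed-job-priority rule, such as global EDF, schedules every mode, then at speed $1+\varepsilon$ it is enough to wait, for a delay larger by a logarithmic factor.

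## 1 Introduction

A multi-mode real-time application runs a different task set in each of its operating modes. A Mode Change Request (MCR) stops the tasks that are specific to the *old-mode*. A *transition protocol* then decides when those specific to the *new-mode* may start. Tasks common to both modes, such as low-level control loops, are *mode-independent*: they go on releasing jobs and must meet their deadlines throughout. A protocol that supports them is a protocol *with periodicity*.

Without such tasks, a safe transition between schedulable modes always exists, since one can wait until the platform is empty. With them, the platform may never empty. An old-mode job can delay a mode-independent job, which delays another one, and so on. This raises two questions. If each mode is schedulable, is some transition between them always safe? How long must it take?

**Related work.** Uniprocessor protocols are surveyed in [16], and safe offsets for new-mode tasks are computed in [17]. Protocols without periodicity were given for identical multiprocessors in [13] and for uniform ones by Meumeu Yomsi, Nélis and Goossens [10] (see also [14]). The paper [10] is our starting point. It leaves mode-independent tasks as future work.

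Such tasks are treated upon identical processors in [11], and for global EDF by Nélis, Andersson, Marinho and Petters [12]. Transitions that delay no release are analyzed in [9, 1], and partitioned scheduling in [6]. These works provide sufficient tests for particular schedulers, and a system with schedulable modes may fail them. We know of no earlier answer to the two questions above upon multiprocessors.

The closest negative result is that no online multiprocessor scheduler is optimal for sporadic tasks [5]. There the obstacle is ignorance of future releases, whereas ours also defeats a clairvoyant protocol. As in [15], we measure the cost of a guarantee by the extra speed it needs.

**This research.** Let $D$ be the largest relative deadline.

1. *A transition can be impossible* (Theorem 4). Upon $m\ge4$ identical processors, there are two online-schedulable constrained-deadline modes, differing in one task, neither of which can safely be reached from the other. The schedulers of these two modes use dynamic priorities.
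2. *Any extra speed makes every transition possible* (Theorem 1). For $0<\varepsilon\le1$, speed $1+\varepsilon$ and delay $\lceil D(1/\varepsilon-1)\rceil$ suffice upon every uniform platform, whatever online schedulers the modes use. The protocol shares the processors within each clock tick. The modes only have to be analyzed separately.
3. *This trade-off is optimal* (Theorem 3). It is tight up to a constant factor for constrained deadlines, and exactly tight for arbitrary deadlines.
4. *Global EDF only needs to wait* (Theorem 2). For constrained deadlines and any fixed-job-priority rule that schedules all modes, a single offset suffices at speed $1+\varepsilon$. The offset is $O(D/\varepsilon)$ times a logarithm of the execution requirements.

**Paper organization.** Section 2 describes the model and Section 3 collects preliminary facts. Section 4 defines two protocols, whose validity is proved in Section 5. Section 6 establishes the lower bounds and the impossibility result. Section 7 concludes.

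## 2 Model of computation

### 2.1 Multi-mode real-time specifications

Each mode $M^k$ has a finite set $\tau^k$ of sporadic tasks. A task $(C_i,D_i,T_i)$ releases jobs at least $T_i$ time units apart. A job released at time $r$ needs at most $C_i$ units of work, its WCET, within its *window* $[r,r+D_i)$.

The parameters $D_i$ and $T_i$ are positive integers, and $C_i$ is a positive rational. Releases and MCRs occur at integer instants. *Tick* $t$ is the interval $[t,t+1)$. We write $D=\max_iD_i$, the maximum being over all modes.

Deadlines are *constrained* ($D_i\le T_i$) unless we call them *arbitrary*. In the latter case, the jobs of a task run one at a time, in release order.

### 2.2 Platform specifications

A uniform platform $\pi=[s_1,\dots,s_m]$ has processors of speeds $s_1\le\dots\le s_m$. It is *identical* if these are equal. Running *at speed* $\sigma$ means multiplying every $s_i$ by $\sigma$. A job uses at most one processor at a time. It may be preempted or migrated at any real instant, at no cost.

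### 2.3 Scheduler specifications

At the start of a tick, an *online scheduler* knows the releases so far, including those at that instant. It produces a *table* for the tick, that is, a finite sequence of assignments of jobs to processors, with their durations. A mode is *schedulable* if some online scheduler meets all deadlines for every legal release sequence of its tasks. We simulate schedulers as though every job needed its WCET, and leave unused service idle.

A *fixed-job-priority (FJP) rule* is a total order on the pairs (task, release time). It is applied in the work-conserving way: the $k$-th unfinished job in priority order runs upon the $k$-th fastest processor. Global EDF with ties broken by task index is an example, and so are fixed task priorities.

### 2.4 Mode transition specifications

Consider an MCR from $M^i$ to $M^j$. The *old-mode tasks*, those of $\tau^i\setminus\tau^j$, release no job from the MCR on, but their pending jobs must finish. The *mode-independent tasks*, those of $\tau^i\cap\tau^j$, are unaffected. The *new-mode tasks*, those of $\tau^j\setminus\tau^i$, may release jobs once the protocol has enabled them. No further MCR occurs before the protocol has entered $M^j$.

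## 3 Definitions and observations

**Definition 1 (Valid protocol).** A protocol is *valid at speed $\sigma$ with delay $L$*, for an integer $L\ge0$, if at that speed it always meets all deadlines and enables the new-mode tasks within $L$ time units of every MCR.

**Lemma 1.** *Take tables for $\pi$ of lengths $\ell_1,\ell_2,\dots$ and weights $w_1,w_2,\ldots\ge0$ with $\sum_k w_k\ell_k\le\sigma$. In one tick at speed $\sigma$, every job can be given the weighted sum of the work it gets in these tables.*

**Proof.** Play the tables one after another, multiplying the durations in table $k$ by $w_k/\sigma$. ∎

**Lemma 2 (See [2]).** *Upon one processor of unit speed, EDF meets all deadlines of a collection of jobs if and only if, for every interval, the jobs whose windows it contains need at most its length. In particular, a task set with arbitrary deadlines is EDF-schedulable if and only if, for all $t>0$,*
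$$\operatorname{dbf}(t):=\sum_i\max\{0,\lfloor (t-D_i)/T_i\rfloor+1\}\,C_i\le t .$$

The next observation shows that upon one processor, waiting does work without extra speed.

**Lemma 3.** *Let two modes be EDF-schedulable upon one processor of unit speed, and let $T$ be the largest period. Under EDF, a single transition between them with delay $3T$ meets all deadlines.*

**Proof.** Put the MCR at time $0$. An overloaded interval must contain both an old-mode and a new-mode job, so it has the form $[-x,3T+y)$ with $x,y>0$. Let $\ell$ be its length. Let $U$ be the larger of the sums $\sum C_i/T_i$ over the old-mode tasks and over the new-mode tasks.

Together, these two groups demand at most $U(x+T)+U(y+T)=U(\ell-T)$. This is at most $\operatorname{dbf}(\ell)$ for the group that attains $U$. So the whole demand is at most $\operatorname{dbf}(\ell)$ for one of the modes, which is at most $\ell$. ∎

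## 4 Protocols UM-CF and UM-SO

Let an MCR from $M^i$ to $M^j$ occur at time $0$. Both protocols enable all new-mode tasks at time $L$.

**UM-CF (Uniform Multiprocessor Cross-Fade).** Let $\mathcal S^k$ be an online scheduler for $M^k$ upon $\pi$. In mode $M^k$, the protocol simulates $\mathcal S^k$ and plays its tables. During the transition it uses three sources of tables.

- OLD is the ongoing simulation of $\mathcal S^i$. It keeps receiving the mode-independent releases.
- NEW is a simulation of $\mathcal S^j$. It starts empty and receives every release from time $0$ on.
- DRAIN$_t$ is the table of length $D$ that OLD would produce from time $t$ if nothing were released at or after $t$.

The simulations ignore the real progress of the jobs. With $K=L+D$, tick $t$ combines the three sources by Lemma 1, using the following weights.

| Ticks | Tick $t$ of OLD | Tick $t$ of NEW | All of DRAIN$_t$ |
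|---|---|---|---|
| $0\le t<L$ | $(K-1-t)/K$ | $(t+1)/K$ | $1/K$ |
| $L\le t<K$ | $D/K$ | $1$ | $0$ |

At time $K$ the protocol discards OLD, keeps NEW, and enters $M^j$. The construction averages over the instants at which one could switch schedulers, in the spirit of the shifting technique [8].

**UM-SO (Uniform Multiprocessor Single Offset).** One FJP rule schedules all jobs at all times, and the system enters $M^j$ at time $L$. Offset protocols of this form are classical [16, 12]. Our contribution is an offset that always works at a given speed.

## 5 Validity tests for protocols UM-CF and UM-SO

### 5.1 Validity test for UM-CF

**Theorem 1.** *Let deadlines be arbitrary, and let every mode be schedulable online upon the uniform platform $\pi$. For every integer $L\ge0$, UM-CF is valid with delay $L$ at speed*
$$1+\frac{D}{L+D}.$$
*The extra speed is used only during the $L+D$ ticks that follow an MCR.*

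**Proof.** In both rows of the table, the weighted length is $1+D/K$, so Lemma 1 applies. OLD and NEW receive legal sequences of their modes. Each therefore gives every one of its jobs its WCET within its window. For the same reason, DRAIN$_t$ gives every job released before $t$ all the work it still needs in OLD at time $t$.

Consider a job with WCET $C$ and release time $r$. If $r\ge L$, NEW serves it with weight $1$. So let $r<L$. The job then belongs to OLD, and its window ends before time $K$.

Let $x_u$ be the work that OLD gives it in tick $u$. For $t>r$, DRAIN$_t$ gives it $\sum_{u\ge t}x_u$. Fix a tick $u\ge0$ of its window and put $u'=\min\{u,L-1\}$. The amount $x_u$ is played by OLD with weight $(K-1-u')/K$. It is also played with weight $1/K$ by each DRAIN$_t$ with $\max\{0,r+1\}\le t\le u'$. All these ticks lie in the window.

- If $r<0$, the weights of $x_u$ sum to $1$. Ticks before time $0$ were also played with weight $1$, so the job receives $C$.
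- If $0\le r<L$, the weights of $x_u$ sum to $(K-1-r)/K$, whatever $u$ is. NEW has weight at least $(r+1)/K$ throughout the window. So the job receives at least $C$.

With arbitrary deadlines, we hand the service of each task to its oldest unfinished job. The task never occupies two processors, and its deadlines are in release order, so this keeps all deadlines met.

Finally, a job whose window extends beyond $K$ was released after $L$, and NEW has served it with weight $1$. The argument therefore applies to the next MCR as well. ∎

### 5.2 Validity test for UM-SO

We need a quantitative form of the predictability of FJP rules [4]. The link between monotonicity and $\ell_1$-contraction that suggests it is classical [3].

**Lemma 4.** *Consider two schedules produced upon $\pi$ by the same FJP rule. Suppose that every job $J$ released after time $t_0$ appears in both, with requirement at most $c_J$ in the first and exactly $(1+\varepsilon)c_J$ in the second. Let $x_J(t)$ and $y_J(t)$ be the remaining work of $J$ in the two schedules, taken as zero where $J$ is not pending. Put*
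$$\Phi(t)=\sum_J\big(x_J(t)-y_J(t)\big)^+ .$$
*Let $t_0\le t\le t'$, and let $Z$ be any set of jobs released in $(t,t']$ that satisfy $x_J(t')>y_J(t')$. Then*
$$\Phi(t')\le\Phi(t)-\varepsilon\sum_{J\in Z}c_J .$$
*In particular, $\Phi$ is nonincreasing from $t_0$ on.*

**Proof.** Let $\Psi=\sum_{J\in Z}(x_J-y_J)+\sum_{J\notin Z}(x_J-y_J)^+$. It equals $\Phi$ at $t$ and at $t'$. The release of $J\in Z$ lowers $\Psi$ by at least $\varepsilon c_J$, and other releases leave it unchanged. It remains to show that $\Psi$ does not increase between releases.

Cut time into finitely many intervals containing no release, no completion and no sign change of any $x_J-y_J$. In one such interval, let $Q$ consist of the released jobs of $Z$ and the jobs with $x_J>y_J$. The derivative of $\Psi$ is the total speed of $Q$ in the second schedule minus its total speed in the first.

Every job of $Q$ is pending in the first schedule. Every job outside $Q$ that is pending in the first is also pending in the second. Hence, in priority order, the $k$-th pending job of $Q$ in the second schedule has at least as many pending jobs ahead of it as the $k$-th job of $Q$ has in the first. It therefore runs no faster. Summing over $k$ shows that the derivative is at most zero. ∎

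Let $C_{\rm sum}$ be the largest sum of the WCETs of one mode, and let $C_{\min}$ be the smallest WCET.

**Theorem 2.** *Let deadlines be constrained, and let one FJP rule schedule every mode upon the uniform platform $\pi$. For every $\varepsilon>0$, UM-SO is valid at speed $1+\varepsilon$ with delay*
$$L=D\left(\Big\lceil\log_{1+\varepsilon}\frac{C_{\rm sum}}{C_{\min}}\Big\rceil+\Big\lceil\frac1\varepsilon\Big\rceil\right).$$

**Proof.** View the real schedule as a schedule upon $\pi$ in which all requirements are divided by $1+\varepsilon$. It is the first schedule of Lemma 4, with $c_J$ equal to the WCET of $J$ divided by $1+\varepsilon$.

A *reference* for a mode is the schedule upon $\pi$ of a legal sequence of that mode, with full WCETs. It meets all deadlines. Our invariant is that, in mode $M^i$, we have $\Phi=0$ against some reference for $M^i$. This holds at start-up and persists within a mode by Lemma 4. It implies that the real deadlines are met.

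Only mode-independent jobs are released during $[0,L)$. Feeding them to this reference keeps $\Phi=0$, so all deadlines up to $L$ are met.

Now start an empty reference for $M^j$, feed it all releases from time $0$ on, and measure $\Phi$ against it. Each task has at most one pending job, so $\Phi(0)\le C_{\rm sum}/(1+\varepsilon)$.

For $0\le t\le L-D$, let $Z$ be the set of all jobs with $x_J(t+D)>y_J(t+D)$. These jobs are still pending at $t+D$, so they were released after $t$. Also $\Phi(t+D)\le\sum_{J\in Z}c_J$. Lemma 4 now gives
$$\Phi(t+D)\le\frac{\Phi(t)}{1+\varepsilon},\qquad\text{and}\qquad\Phi(t+D)\le\Phi(t)-\frac{\varepsilon C_{\min}}{1+\varepsilon}\quad\text{if }\Phi(t+D)>0 .$$
By the first inequality, $\lceil\log_{1+\varepsilon}(C_{\rm sum}/C_{\min})\rceil$ steps of length $D$ bring $\Phi$ to at most $C_{\min}/(1+\varepsilon)$. By the second, $\lceil1/\varepsilon\rceil$ further steps bring it to zero. So the invariant holds for $M^j$ at time $L$. ∎

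## 6 Determination of the lower bounds

### 6.1 Lower bounds on the speed for a given delay

For $L=\lambda D$, Theorem 1 uses speed $1+1/(\lambda+1)$.

**Theorem 3.** *Let $\lambda\ge0$. In each case below, there is a system of two modes, both EDF-schedulable upon one processor of unit speed, for which no protocol is valid at speed $\sigma$ with a delay $L\le\lambda D$:*

*(a) deadlines are constrained and $\sigma\le1+\dfrac1{18(\lambda+3)}$;*

*(b) deadlines are arbitrary and $\sigma<1+\dfrac1{\lambda+1}$.*

**Proof.** (a) Take an even $K$ with $\lambda+1<K\le\lambda+3$, and a common multiple $H$ of $K,\dots,2K-1$. Put
$$D=H/K,\qquad C=H/(18K-5),\qquad c=12C/K .$$
The mode-independent tasks are $(c,H/k,H/k)$ for $K\le k<2K$. Each mode has one task of its own, with parameters $(C,D,2H)$.

Write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for its distance to the nearest integer. Since $c\sum_kk=H-C$, in an interval of length $\theta H$ the mode-independent tasks leave the slack
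$$\theta H-c\sum_k\lfloor k\theta\rfloor=\theta C+c\sum_k\{k\theta\}.$$
Let $1\le h\le K/2$ be an integer. There are at least $K/2$ pairs of indices $(k,k+h)$, and each satisfies $\{k\theta\}+\{(k+h)\theta\}\ge\|h\theta\|$. Each index lies in at most two pairs. So the slack is at least $(\theta+3\|h\theta\|)\,C$. We compare it with the demand of the remaining task.

- For $\theta<1/K$, that demand is zero.
- For $1/K\le\theta<1/2$, it is $C$. The choice $h=\lceil1/(3\theta)\rceil\le K/2$ gives $\|h\theta\|\ge1/3$.
- For $1/2\le\theta<1$, it is $C$. The choice $h=1$ gives $\theta+3(1-\theta)\ge1$.
- For $\theta\ge1$, it is at most $(1+\lfloor\theta/2\rfloor)C\le\theta C$.

By Lemma 2, both modes are EDF-schedulable.

Now release the mode-independent tasks periodically from time $0$. Release an old-mode job at $0$, issue the MCR at $1$, and release a new-mode job at $H-D=(K-1)D\ge1+L$. The demand in $[0,H)$ is $H+C$. This requires speed at least $1+C/H>1+1/(18K)\ge\sigma$.

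(b) For a large integer $D$, take one mode-independent task $(1-1/D,\,D,\,1)$. Give each mode one task of its own, with parameters $(D-1,D,D^2)$. The demand is zero for $t<D$, and for $t\ge D$,
$$\operatorname{dbf}(t)\le\Big(1-\frac1D\Big)(t-D+1)+(D-1)\Big(1+\frac{t-D}{D^2}\Big)\le t .$$
Release an old-mode job at $0$, issue the MCR at $1$, and release a new-mode job at $r=1+\lceil\lambda D\rceil$. Release mode-independent jobs at $0,1,\dots,r$. The demand in $[0,r+D)$ is $2(D-1)+(1-1/D)(r+1)$. Its ratio to $r+D$ tends to $(\lambda+2)/(\lambda+1)>\sigma$ as $D\to\infty$. ∎

### 6.2 A system for which no delay is enough

In Theorem 3 the system depends on the delay, as Lemma 3 shows it must for a single transition upon one processor. Upon a multiprocessor, one fixed system defeats every delay.

**Theorem 4.** *For every $m\ge4$, there are two modes of constrained-deadline sporadic tasks upon $m$ identical processors with the following properties.*

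1. *Each mode has exactly one task that the other lacks.*
2. *Each mode is schedulable by an online dynamic-priority scheduler.*
3. *For either direction of transition and every $L$, there is a legal release sequence that no schedule can satisfy, in which the only new-mode job arrives at least $L$ after the MCR.*

*Moreover, at speed $1$, any online protocol can be forced either to miss a deadline or never to enable the new-mode task.*

We first take four processors of speed $2$. Let $\alpha=1/4$, $\delta_1=\alpha/3$ and $\delta_2=\alpha$.

| Task | $C_i$ | $D_i$ | $T_i$ | Modes |
|---|---|---|---|---|
| $F$ | $1$ | $1$ | $1$ | both |
| $B$ | $588$ | $294$ | $300$ | both |
| $V$ | $394$ | $197$ | $200$ | both |
| $A$ | $388-\alpha$ | $194$ | $200$ | both |
| $Y$ | $611+3\alpha$ | $593$ | $600$ | both |
| $P_a$, for $a=1,2$ | $15+a+\delta_a$ | $397+a$ | $400$ | $M^a$ only |

The idea is as follows. In one release pattern, the jobs of $Y$ and $A$ can pass a debt of up to $\alpha$ forward forever, but can never repay it. While this pattern lasts, the releases of $V$ can drift by at most three ticks in total. A job of $P_a$ adds $\delta_a$ to the debt only if $V$ drifts by $a$ ticks. So either mode alone creates a debt of at most $\alpha$, whereas the two modes in succession can create $4\alpha/3$.

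**The default allocation.** Reserve half of one processor for $F$, by halving each assignment of that processor in a table. The other tasks then see the platform $[1,2,2,2]$.

A task is *present* in a tick that lies in one of its windows, whether or not the job has finished. Otherwise it is *absent*. A *gap* is the run of ticks between two consecutive windows of a task. Gaps have at least $6$ ticks for $A$ and $B$, at least $3$ for $V$, and at least $7$ for $Y$. A gap is *inner* to an interval if both adjacent windows meet that interval. A tick is *full* if $A$, $B$, $V$ and $Y$ are all present.

The *default allocation* lists the present tasks in the order $B,V,A,Y,P_a$ and assigns the processors of $[1,2,2,2]$ from fastest to slowest. Its effect is as follows.

- The jobs of $B$ and $V$ receive exactly their WCETs.
- A job of $A$ receives its WCET plus a *reserve* of $\alpha$.
- A job of $Y$ receives $593+\nu$, where $\nu$ is the number of non-full ticks in its window.
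- In each tick of its window, a job of $P_a$ receives $\min\{k,2\}$, where $k$ is the number of absent tasks among $A,B,V,Y$.

**Lemma 5.** *Write a window of $Y$ as $[0,593)$. Then $\nu\ge18$. If $\nu=18$, the window is of one of two kinds.*

- ***Closed.*** *Exactly three windows of $A$ meet it. They are released between $-7$ and $406$, and each contains a full tick of it. The non-full ticks form the two inner gaps of $A$ and one gap of $B$, each of six ticks.*
- ***Open.*** *Exactly four windows of $A$ meet it. They are released at $x-194$, $x+6$, $x+206$ and $x+406$, with $x\in\{93,94\}$. The non-full ticks form the three inner gaps of $A$, and each of these contains exactly one gap of $V$.*

**Proof.** Assume $\nu\le18$. Then $A$ and $B$ are each present in at least $575$ ticks. So at least three windows of $A$ and two of $B$ meet $[0,593)$.

*Case 1: exactly three windows of $A$.* Each has at least $575-388=187$ ticks in $[0,593)$. So each contains a full tick, and the first is released at $-7$ or later. The last two have at least $381$ ticks there and are separated by at least six ticks. Hence the first inner gap of $A$ lies in $[187,206)$. By symmetry, the second lies in $[387,406)$.

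If exactly two windows of $B$ meet $[0,593)$, each has at least $281$ ticks there, and their gap lies in $[281,312)$. Otherwise, $B$ has two inner gaps separated by $294$ ticks, which cannot both meet $[187,406)$. Either way, some inner gap of $B$ is disjoint from the inner gaps of $A$. These three gaps contain at least $18$ ticks. So $\nu=18$ and the window is closed.

*Case 2: at least four windows of $A$.* Their inner gaps already contain at least $18$ ticks. So $\nu=18$, there are exactly four windows, and the non-full ticks are
$$[x,x+6),\qquad[x+200,x+206),\qquad[x+400,x+406),\qquad\text{with }1\le x\le186 .$$
Every inner gap of $B$ must coincide with one of these. Consecutive gaps of $B$ are separated by $294$ ticks, not by $194$ or $394$, so $B$ has exactly one inner gap. Its two windows contain ticks $0$ and $592$. The gap therefore starts at $293$ or $294$, which forces $x\in\{93,94\}$.

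Each of $[0,x+200)$, $[x+6,x+400)$ and $[x+206,593)$ is longer than a window of $V$. So $V$ is absent somewhere in each inner gap of $A$. Such a gap has six ticks and is flanked by full ticks, so it contains exactly one gap of $V$. ∎

**Lemma 6.** *By default, a job of $P_a$ receives at least $15+a$. Call it* starved *if it receives exactly $15+a$. The window $W$ of a starved job has three properties:*

*(i) it contains a gap of $V$ of at least $3+a$ ticks;*

*(ii) $B$, $V$ and $Y$ are present in its last tick;*

*(iii) it lies inside a window of $Y$ that is not closed.*

**Proof.** Write $W=[0,397+a)$. Let $n_A$ and $n_B$ count the ticks of $W$ in which $A$ and $B$, respectively, are absent.

If at most two windows of $A$ meet $W$, then $n_A\ge397+a-388=9+a$. Otherwise $n_A\ge12>9+a$. Also $n_B\ge6$, because either $B$ has an inner gap or $n_B\ge398-294$. The default service is at least $n_A+n_B\ge15+a$. It equals $n_A+n_B$ only if $A$ and $B$ are both absent in every tick of $W$ in which $V$ or $Y$ is absent.

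Now let the job be starved. Then $W$ contains two whole windows of $A$ and meets no other. Within $W$, the task $B$ is absent only in one inner gap $\Gamma$ of six ticks, and $V$ and $Y$ are present outside $\Gamma$. This gives (ii).

No gap of $Y$ fits in $\Gamma$, so $W$ lies in one window of $Y$. The task $V$ cannot be present throughout $W$, so it has exactly one gap in $\Gamma$. A single window of $V$ covers each side of this gap. Hence the gap contains $[197,200+a)$, which gives (i). The task $A$ is absent there too, so it has one window on each side.

Suppose that the window of $Y$ is closed. The gap between these two windows of $A$ then has six ticks, and it contains $[197,201)$. So it is $[z,z+6)$ with $195\le z\le197$, and the two windows lie in $[1,397)$. Thus $A$ is absent in the first and last ticks of $W$, where $B$ is present. By Lemma 5, both ticks belong to gaps of $A$ that are inner to the window of $Y$. Together with $[z,z+6)$ this makes three inner gaps, whereas a closed window has two. This proves (iii). ∎

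**Lemma 7.** *Each mode $M^a$ is schedulable online.*

**Proof.** Use the default allocation, modified by three rules that transfer work between jobs.

- **R1.** In a full tick, suppose that the job of $A$ was released before time $r+450$, where $r$ is the release time of the job of $Y$. Then it passes all of its unused reserve to the job of $Y$.
- **R2.** In the last tick of a starved job of $P_a$, the job of $Y$ passes $\delta_a$ to it.
- **R3.** In the last tick of an open window, the job of $A$ passes to the job of $Y$ whatever that job would otherwise lack, taking R2 into account.

These rules are online, because whether a job is starved, or a window open, is known at the start of its last tick.

Rules R1 and R3 apply in full ticks, where $A$ has speed $2$ and $Y$ has speed $1$. Swapping their processors for a time $q$ transfers work $q$. For R2, Lemma 6(ii) leaves two cases. If $A$ is absent, $Y$ and $P_a$ swap processors for a time $\delta_a$. If $A$ is present, $P_a$ takes the slow processor from $Y$ for a time $\delta_a$. We show below that R3 never asks for more than the reserve. So each transfer lasts at most $1/4$, and the transfers of a tick fit in disjoint parts of it.

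The jobs of $F$, $B$ and $V$ meet their deadlines, and so do those of $A$, which give up only their reserves. The default service of a job of $P_a$ is an integer. So either it is at least $16+a$, or the job is starved and R2 completes it.

It remains to check $Y$. A window of $Y$ is too short to contain two windows of $P_a$, so it loses at most $\alpha$ through R2.

*Windows with $\nu\ge19$.* The job receives at least $612-\alpha=611+3\alpha$.

*Closed windows.* By Lemma 6(iii), R2 does not apply. The three jobs of $A$ are released at $-7$ or later, so they meet no earlier window of $Y$ and their reserves are intact. Each passes $\alpha$ by R1, and the job of $Y$ receives $611+3\alpha$.

*Open windows.* Group these into maximal *chains* $Y_1,Y_2,\dots$, in which the fourth job of $A$ in each window is the first job of $A$ in the next. We claim that R2 takes at most $\alpha$ in total from a chain.

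The inner gaps of $A$ along a chain are $[z+200l,\,z+200l+6)$ for some $z$ and $l=0,1,\dots$. The $l$-th one contains exactly one gap of $V$. That gap ends with a release at time $z+200l+\rho_l$, where $3\le\rho_l\le6$. The window so released ends at $z+200(l+1)+\rho_l-3$, inside the next gap of $A$. Hence the next gap of $V$ has length $3+\rho_{l+1}-\rho_l$. The first has length at most $\rho_0$.

Each of these lengths is at least $3$, and their excesses over $3$ telescope to a total of at most $3$. Starved jobs have disjoint windows, and by Lemma 6(i) each accounts for an excess of at least $a$. So the chain contains at most $\lfloor3/a\rfloor$ starved jobs. They take at most $\lfloor3/a\rfloor\delta_a=\alpha$, which proves the claim.

Let $h_k\le\alpha$ be the total taken by R2 from $Y_1,\dots,Y_k$, with $h_0=0$. We show by induction that the first job of $A$ in $Y_k$ enters that window with reserve $\alpha-h_{k-1}$.

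For $k=1$, this job is released at most $101$ ticks before $Y_1$, hence at least $499$ ticks after any earlier job of $Y$. So R1 has taken nothing from it. Neither has R3, since the chain is maximal.

In $Y_k$, the first three jobs of $A$ pass a total of $3\alpha-h_{k-1}$ by R1, while R2 takes $h_k-h_{k-1}$. So the job of $Y$ lacks exactly $h_k$. The fourth job of $A$ is released at least $499$ ticks into $Y_k$ and still has its whole reserve. It pays $h_k\le\alpha$ by R3 and keeps $\alpha-h_k$. This completes both the job of $Y$ and the induction. ∎

**Proof of Theorem 4.** Property 1 holds by construction, and Property 2 is Lemma 7. For Property 3, consider the transition from $M^a$ to $M^{3-a}$. Let time start at $-103$. Take $n\ge2$, put $b=600(n-1)$, and release

- $F$ in every tick of $[-103,\,600n+97)$;
- $Y$ at $600j$, for $0\le j<n$;
- $B$ at $300j$, for $0\le j<2n$;
- $A$ at $200j-100$, for $0\le j\le3n$;
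- $V$ at $200j-103+\Delta_j$, for $0\le j\le3n$, where $\Delta_j=0$ for $j\le1$, $\Delta_j=a$ for $2\le j\le3n-2$, and $\Delta_j=3$ otherwise;
- $P_a$ at $97$, and $P_{3-a}$ at $b+97+a$.

Issue the MCR at time $496$, when the window of $P_a$ has already ended. Every job needs its WCET. The releases of $V$ are legal because $\Delta_j$ is nondecreasing.

Relative to its start, every window of $Y$ has the non-full ticks $[94,100)$, $[294,300)$ and $[494,500)$. These are the gaps of $A$. They contain the gaps of $V$, and the middle one is also a gap of $B$. So each job of $Y$ receives $611$ by default.

The window of $P_a$ is $[97,494+a)$, and its default service is $3+12+a=15+a$. The window of $P_{3-a}$ is $[b+97+a,\,b+497)$, and its default service is $(3-a)+12+3=15+(3-a)$.

Consider a tick in which $q$ tasks other than $F$ are present. Any schedule that meets all deadlines gives them at most $\min\{2q,7\}$ in total. This is exactly what the default allocation gives them. Yet, summed over all their jobs, the default service minus the demand is
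$$\underbrace{(3n+1)\alpha}_{A}\;-\;\underbrace{3n\alpha}_{Y}\;-\;\delta_1-\delta_2\;=\;-\frac{\alpha}{3}\;<\;0 .$$
So no schedule meets all deadlines. Taking $n$ large proves Property 3.

Before time $b$, the sequences for all $n'\ge n$ coincide. An adversary can therefore follow their common infinite pattern until the protocol enables $P_{3-a}$, and then choose $n$ so that $b$ lies in the future. This proves the last assertion.

For $m>4$, add $m-4$ processors of speed $2$ and as many mode-independent tasks $(2,1,1)$. Each such task can be given its own processor. When they are released in every tick, the bound $\min\{2q,7\}$ for the original tasks is unchanged. ∎

The result does not depend on releases being integers. The following argument adapts the idea of digitization [7].

**Corollary 1.** *Theorem 4 remains true if releases may occur at any real instants, provided that processors may be shared fractionally between jobs.*

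**Proof.** The infeasibility argument is unchanged. For schedulability, fix $u\in[0,1)$ and replace each release time $r$ by $\lceil r-u\rceil$. This gives a legal integer sequence. Tick $k$ lies in the rounded window of a job exactly when $k+u$ lies in its true window.

At time $k+u$, serve each job at a rate equal to the work that Lemma 7 gives it in tick $k$ of this sequence. These rates are an average of processor assignments. They depend only on releases up to time $k+u$, and they are piecewise constant in $u$. For every $u$, the rates of a job sum over $k$ to at least its WCET. Integrating over $u$ shows that the job meets its deadline. ∎

## 7 Conclusion and future work

With mode-independent tasks, the online schedulability of each mode does not imply that a safe transition exists, even upon four identical processors. It does imply this at any higher speed, upon every uniform platform, when releases occur at clock ticks and preemptions and migrations are free. As $\varepsilon\to0$, the worst-case delay needed at speed $1+\varepsilon$ is $\Theta(D/\varepsilon)$. For arbitrary deadlines, we have determined the trade-off exactly.

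Three questions remain open. Can a transition be impossible upon two or three processors, or between modes that FJP rules can schedule? What is the exact constant in the trade-off for constrained deadlines? Is the logarithmic factor in Theorem 2 necessary for global EDF?
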